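# A Short Proof of the Linear Description of the 2-MS-Matching Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hefner and Kleinschmidt found a complete linear description of the polytope of master/slave matchings when every component of the dependence digraph has at most two nodes. We give a short, self-contained proof by exchanging alternating paths in a decomposition of minimum total weight. Edmonds' matching polytope theorem is not assumed but obtained as a special case, and no facets, duality or contractions are needed.

## 1. Introduction

When workers are assigned to jobs, it may happen that one job can be filled only if another is filled as well. An assistant at a machine, for example, needs an operator. Hefner and Kleinschmidt [HK1], [HK2] modeled such requirements as follows.

Let $G=(V,E)$ be a finite graph and let $D=(V,A)$ be a digraph on the same nodes, the *dependence digraph*. Neither has loops, and $G$ may have parallel edges. A matching *covers* the ends of its edges and *misses* all other nodes. An *MS-matching* (master/slave matching) is a matching of $G$ which, for every arc $(u,v)\in A$, covers $v$ if it covers $u$. Let $k(D)$ be the largest number of nodes in a weakly connected component of $D$.

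The MS-matching problem is NP-complete for $k(D)=3$ and polynomially solvable for $k(D)=2$ [HK1]. For the latter case, Theorem 2 of [HK2] describes the convex hull of the MS-matchings by linear constraints. Its proof derives the inequalities as Chvátal–Gomory cuts, passes to an auxiliary graph, and then invokes a lemma from [HK1] and Edmonds' matching polytope theorem [E]. The main difficulty lies in Edmonds' theorem, so a proof from first principles must include it.

Edmonds obtained his theorem from the weighted blossom algorithm, and Balinski [B] gave an inductive proof. The shortest proofs known to us are those of Lovász [L] and Schrijver [S]. Lovász takes a facet-defining inequality, distinguishes three cases, and studies the tight matchings on its support. Schrijver takes a vertex in a minimal counterexample, finds a tight odd cut by counting constraints, contracts each side, and glues two decompositions together. He then passes from perfect matchings to all matchings by a further construction.

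We work with the given point itself. After lifting it to the auxiliary graph, we write it as a nonnegative combination of matchings with least total weight. If this weight exceeds 1, two applications of one exchange rule exhibit a violated inequality. Apart from the existence of the minimum, we use only the fact that the symmetric difference of two matchings consists of paths and cycles.

Several ingredients are borrowed. The auxiliary graph and the lifting are those of [HK1], [HK2]. The equivalence relation in step (b) below comes from the proof of Gallai's lemma in [LP], where it is defined by maximum matchings. A similar exchange argument drives Lovász's proof [L], which is the closest to ours. Switching paths between color classes, and node sets in which no color is missing twice, are standard in edge coloring. There the method of Tashkinov trees gives another route to the fractional chromatic index, and hence to Edmonds' theorem; see [SSTF]. Our contribution is to apply Gallai's relation to the matchings that occur in minimum decompositions. For this family, edges between different classes can simply be deleted, and this makes the polyhedral part of the argument unnecessary.

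Section 2 contains the theorem and its proof. Section 3 records the cutting planes that the proof produces.

## 2. The Polytope $MSM(G,D)$

We keep the notation of [HK2]. The set of edges of $G$ at a node $v$ is $\delta(v)$, the set of edges with both ends in $S$ is $E(S)$, and the set of edges between disjoint sets $S_1$ and $S_2$ is $\delta(S_1,S_2)$. For an edge set $B$ we write $\chi^B$ for its incidence vector and $x(B)=\sum_{e\in B}x_e$. Put

$$MSM(G,D):=\operatorname{conv}\{\chi^M \mid M \text{ is an MS-matching}\}.$$

Assume $k(D)\le 2$, and partition $V$ into four sets. The isolated nodes of $D$ form $V_F$. If a component consists of a single arc, its tail goes into $V_S$ and its head into $V_M$. If it consists of two opposite arcs, one of its nodes goes into $V_M$ and the other into $V_C$. Write $f(u)=v$ if $(u,v)\in A$. Thus the heads of arcs are the nodes of $V_M\cup V_C$, and $f^{-1}(v)$ is the other node in the component of $v\in V_M$.

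**Theorem 1** (Hefner and Kleinschmidt [HK2, Theorem 2]). *If $k(D)\le 2$, then $MSM(G,D)$ is the set of solutions $x\in\mathbb R^E$ of*

$$x_e\ge 0\qquad (e\in E),\tag{1}$$

$$x(\delta(v))\le 1\qquad (v\in V_F\cup V_M),\tag{2}$$

$$x(\delta(v))-x(\delta(f(v)))=0\qquad (v\in V_C),\tag{3}$$

$$x(\delta(v))-x(\delta(f(v)))\le 0\qquad (v\in V_S),\tag{4}$$

$$x(E(S\setminus T))-x(E(T))-x(\delta(T,V\setminus S))\le \frac{|S|-1}{2}-|T|,\tag{5}$$

*where (5) ranges over all $S\subseteq V$ of odd size at least 3, and $T=\{v\in S\cap V_M\mid f^{-1}(v)\in S\}$.*

*Proof.* Let $P$ be the solution set of (1)–(5). Form $H=(V,F)$ from $G$ by adding, for each $v\in V_M$, an *artificial edge* $a_v$ between $v$ and $f^{-1}(v)$. These edges are pairwise disjoint. Extend any $x\in\mathbb R^E$ to $x'\in\mathbb R^F$ by $x'_{a_v}:=1-x(\delta(v))$. With the index $H$ referring to edges of $H$, we have

$$x'(\delta_H(v))=\begin{cases}x(\delta(v)), & v\in V_F,\\ 1, & v\in V_M,\\ 1+x(\delta(v))-x(\delta(f(v))), & v\in V_C\cup V_S.\end{cases}$$

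The artificial edges inside $S$ are the $a_v$ with $v\in T$, so

$$x'(E_H(S))-|T|=x(E(S))-\sum_{v\in T}x(\delta(v)).$$

This is the left side of (5), because the sum counts edges inside $T$ twice and edges leaving $T$ once. Hence $x\in P$ if and only if

$$x'_e\ge 0\qquad(e\in F),\tag{6}$$

$$x'(\delta_H(v))\le 1\qquad(v\in V),\quad\text{with equality for } v\in V_M\cup V_C,\tag{7}$$

$$x'(E_H(S))\le\lfloor |S|/2\rfloor\qquad(S\subseteq V).\tag{8}$$

Here (6) and (7) together restate (1)–(4), and (8) restates (5) for odd $|S|\ge3$. The other cases of (8) are trivial or follow from (6) by summing (7) over $S$.

*The inclusion $MSM(G,D)\subseteq P$.* Let $M$ be an MS-matching and $x=\chi^M$. If $M$ misses $v\in V_M$, it also misses $f^{-1}(v)$. So adding $a_v$ to $M$ for all such $v$ gives a matching of $H$, whose incidence vector is $x'$. This matching covers $V_M$. It also covers $V_C$, since $M$ misses $f(v)$ whenever it misses $v\in V_C$. Thus (6)–(8) hold, and the inclusion follows by convexity.

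*The inclusion $P\subseteq MSM(G,D)$.* Let $x\in P$. A *decomposition* assigns weights $\lambda_M\ge0$ to the matchings $M$ of $H$, including the empty one, so that

$$x'=\sum_M\lambda_M\chi^M.$$

Single edges provide a decomposition, and by compactness the total weight $\sum_M\lambda_M$ attains a minimum $\tau$. Call a decomposition *optimal* if its total weight is $\tau$.

If $\tau\le1$, add weight $1-\tau$ to the empty matching, so that $x'$ is a convex combination of matchings of $H$. By (7), each matching $M$ of positive weight covers $V_M\cup V_C$. If $(u,v)\in A$ and $M\cap E$ covers $u$, then the artificial edge between $u$ and $v$ is not in $M$, so $M$ covers $v$ by an edge of $E$. Hence each such $M\cap E$ is an MS-matching, and $x=\sum_M\lambda_M\chi^{M\cap E}$ lies in $MSM(G,D)$.

Now suppose that $\tau>1$. Call a matching of $H$ *good* if it has positive weight in some optimal decomposition. The empty matching is not good, since its weight could be removed. Every node $v$ is missed by a good matching, since the matchings covering $v$ have total weight $x'(\delta_H(v))\le1<\tau$.

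**(a)** *Let $M$ and $N$ be good, and let $C$ be a component of the graph $(V,M\triangle N)$. Then the matching $M\triangle C$, which agrees with $N$ at the nodes of $C$ and with $M$ at all other nodes, is good.*

We may assume $M\ne N$. The average of two optimal decompositions is optimal, so some optimal decomposition gives both $M$ and $N$ weight at least $\varepsilon>0$. Since

$$\chi^M+\chi^N=\chi^{M\triangle C}+\chi^{N\triangle C},$$

it remains optimal when we move weight $\varepsilon$ from $M$ to $M\triangle C$ and from $N$ to $N\triangle C$. This proves (a).

Write $u\sim v$ if $u=v$ or if no good matching misses both $u$ and $v$.

**(b)** *The relation $\sim$ is an equivalence relation.*

Only transitivity needs proof. Suppose that $u,t,v$ are distinct, $u\sim t\sim v$, and a good matching $M$ misses $u$ and $v$. Take a good matching $N$ missing $t$, and let $C$ be the component of $t$ in $(V,M\triangle N)$. Each of $u,t,v$ has degree at most 1 in this graph, and a path or cycle contains at most two such nodes. So one of $u,v$ lies outside $C$. The good matching $M\triangle C$ misses that node as well as $t$, a contradiction.

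**(c)** *If $M$ is good and $e\in M$ joins two different classes of $\sim$, then $M\setminus\{e\}$ is good.*

Indeed, some good matching $N$ misses both ends of $e$. Then $e$ alone forms a component of $(V,M\triangle N)$, and (a) applies.

Take any good matching $M$, and let $M^\circ$ arise from it by deleting all edges between different classes. By repeated use of (c), $M^\circ$ is good. It therefore misses at most one node of each class $S$, and it matches the other nodes of $S$ among themselves. So $M$ has exactly $\lfloor|S|/2\rfloor$ edges inside $S$. Summing over an optimal decomposition gives

$$x'(E_H(S))=\tau\lfloor|S|/2\rfloor\qquad\text{for every class }S.\tag{9}$$

As $\tau>1$, inequality (8) forces every class to be a single node. But then $M^\circ$ is empty, and the empty matching is not good. This contradiction completes the proof. $\square$

For $A=\emptyset$ we have $H=G$, and Theorem 1 is Edmonds' theorem. The argument is already more economical than [L] in this case. It does not need the facts that a polytope is described by its facets and that, in full dimension, their inequalities are unique up to scaling. It also has no case distinction on the coefficients of an inequality, no proof that a support graph is connected, and no choice of two missed nodes at minimum distance. The odd sets appear directly as the classes of $\sim$.

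A small example shows the mechanism. Let $G$ have the two edges $[w,u]$ and $[w,v]$, and let $A=\{(u,v),(v,u)\}$ with $v\in V_M$. The vector $x=(\frac12,\frac12)$ satisfies (1)–(4), although the only MS-matching is empty. Here $H$ is a triangle and $x'$ equals $\frac12$ on every edge. Thus $\tau=\frac32$, the good matchings are the three single edges, and the only class is $S=\{u,v,w\}$. Its inequality (5) reads $x_{wu}\le0$ and cuts off $x$.

## 3. Cutting Planes from the Proof

In [HK2] the inequalities (5) serve as cutting planes for the relaxation (1)–(4). Our proof of $P\subseteq MSM(G,D)$ uses them only in its last step, so it also says which of them a point outside the polytope violates. Recall that a graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching.

**Corollary 2.** *Let $k(D)\le2$, and let $x\notin MSM(G,D)$ satisfy (1)–(4). Define $\tau$ and $\sim$ as above. Then $\tau>1$, and some class of $\sim$ has more than one node. Every such class $S$ has odd size and induces a factor-critical subgraph of $H$, and $x$ violates its inequality (5) by exactly $(\tau-1)(|S|-1)/2$.*

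*Proof.* The vector $x'$ satisfies (6) and (7). We saw that $\tau\le1$ would then imply $x\in MSM(G,D)$. Hence $\tau>1$, and (a)–(c) and (9) hold. Some class has more than one node, as otherwise the empty matching would be good.

Let $S$ be such a class. By (6) and (7) we have $x'(E_H(S))\le|S|/2$, so (9) shows that $|S|$ is odd and gives the stated violation. For $s\in S$, take a good matching $M$ missing $s$. Then $M^\circ$ misses no other node of $S$, so its edges inside $S$ form a perfect matching of $S\setminus\{s\}$. $\square$

In particular, (5) is needed only for sets that induce factor-critical subgraphs of $H$. This also follows from the description of the facets of the matching polytope in [PE]. We claim no new running time for separation, which can be carried out in polynomial time by applying the algorithm of Padberg and Rao [PR] to $H$, as in [HK2].
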